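\documentclass[12pt]{amsart}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{thm-restate}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\HP}{\mathbb{H}P}
\newcommand{\id}{\textnormal{id}}
\newcommand{\cl}[1]{\textnormal{cl}(#1)}
\newcommand{\interior}[1]{\textnormal{int}(#1)}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem*{Known}{Theorem}

\title[Autoencoding flows for all time]{Autoencoding Flows for All Time: Optimal Latent Dimensions without a Euclidean Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
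\noindent
Kvalheim and Sontag showed that if a closed $m$-manifold $M$ is covered by $\R^m$, then a single autoencoder with latent space $\R^m$ reproduces every flow on $M$, exactly and for all time, from a disc of initial conditions of nearly full measure. We remove the covering hypothesis in two ways. First, their conclusion holds on every closed manifold with latent space $\R^{m+2}$. This is optimal: $\R^m$ suffices only under their hypothesis, and $\R^{m+1}$ does not suffice for the quaternionic projective plane. Second, if the autoencoder and the disc may depend on the flow, then $\R^m$ suffices on every closed manifold, under a condition on equilibria met by generic and by real-analytic vector fields. An example shows that some such condition is needed.
\end{abstract}

\maketitle

\centerline{{\sc keywords:} autoencoders, latent dynamics, covering spaces, flow boxes}

\section{Introduction}

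A film of a slowly turning rigid object is a curve in a space with one coordinate per pixel, although each frame is determined by a point of the three-dimensional rotation group. Latent dynamical models exploit this kind of redundancy \cite{Lusch2018,Chen2022}. An encoder $E$ sends the first observation into a small space $\R^\ell$, a differential equation $\dot y=g(y)$ is integrated there, and a decoder $D$ turns the solution into a forecast. If the observations lie on an $m$-dimensional manifold $M$ and follow a vector field $f$, the forecast is perfect on a set $U\subset M$ of initial conditions when the diagram of flows
\[
\begin{tikzcd}
\R^\ell \arrow[r,"\Phi_g^t"] & \R^\ell \arrow[d,"D"]\\
U \arrow[u,"E"] \arrow[r,"\Phi_f^t"] & M
\end{tikzcd}
\]
commutes for every $t$. How small can $\ell$ be if $U$ is to fill nearly all of $M$?

Whitney's embedding theorem gives $\ell=2m$ with $U=M$; see \cite[Lem.~3]{Werner2026} for a recent use of this bound. One can reach $\ell=m$ by switching among several charts \cite{Floryan2022}, but then there is no single latent system. Kvalheim and Sontag proved that one chart suffices for static reconstruction outside a set of small measure \cite{KS2024}, and then turned to dynamics \cite{KS2025}. On a general $M$ their latent model is valid until the trajectory first leaves the chart. They obtain all times when $M$ is smoothly covered by $\R^m$, and in that case $E$ and $D$ do not even depend on $f$. The covering hypothesis forces all higher homotopy groups of $M$ to vanish. It thus excludes the rotation group, as well as spheres and projective spaces of dimension at least two.

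This paper gives all-time results on arbitrary closed manifolds. For autoencoders that do not depend on $f$, we prove that $\ell=m+2$ always suffices (Theorem~\ref{th:universal}), that $\ell=m$ suffices only when $M$ is covered by $\R^m$ (Theorem~\ref{th:cover}), and that $\ell=m+1$ can fail (Theorem~\ref{th:hp}). For autoencoders adapted to $f$, we prove that the topology of $M$ costs nothing: $\ell=m$ suffices, still on discs of nearly full measure, under a mild condition on the equilibria (Theorem~\ref{th:adapted}). With compact sets in place of discs, no condition is needed (Theorem~\ref{th:all}).

The closest earlier result is \cite[Thm~4]{KS2025}, recalled below. Our proofs also owe something to older ideas. The decoder of Theorem~\ref{th:universal} stores a countable dense family inside one smooth map, as does the activation function of Maiorov and Pinkus \cite{Maiorov1999}. It reads instructions from the digits of a point of a Cantor set, as do the networks of Siegelmann and Sontag \cite{Siegelmann1994}. Here the latent flow absorbs the approximation error, so the outcome is exact. Theorem~\ref{th:adapted} rests on finding one flow box of full measure. For smooth nonsingular flows on closed oriented $3$-manifolds, such a box is the complement of one of Ishii's flow-spines \cite{Ishii1986}; we need higher dimensions, noncompact manifolds, and Lipschitz fields. Finally, the flow in a chart always has an abstract completion \cite{Kamber2000}, but that completion need not be Hausdorff, so it does not in general provide a Euclidean latent space.

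\section{Limitations and capabilities}\label{sec:results}

Throughout, $M\subset\R^n$ is a connected smooth ($C^\infty$) submanifold of dimension $m\geq1$ that is \concept{closed}, i.e., compact and without boundary. The flow of a vector field $f$ is written $\Phi_f$, and $C^k$ refers to $k\in\N_{\geq 1}\cup\{\infty\}$. For maps $E\colon\R^n\to\R^\ell$ and $D\colon\R^\ell\to\R^n$, we study the identity
\begin{equation}\label{eq:main}
D\circ\Phi_g^t\circ E(x)=\Phi_f^t(x)\qquad\text{for all $x\in U$ and $t\in\R$.}
\end{equation}
A \concept{disc exhaustion} is a sequence of open sets $U_i\subset M$ such that $U_i$ is the interior of a smoothly embedded closed $m$-disc $\cl{U_i}\subset U_{i+1}$ and $\bigcup_iU_i$ has full measure.

\begin{Known}[{\cite[Thms~3, 4]{KS2025}}]
There is a disc exhaustion with any given finite subset of $M$ contained in $U_1$. If $D\colon\R^m\to M$ is a smooth covering map, there are smooth maps $E_i\colon \R^n\to\R^m$ with the following property. For every locally Lipschitz vector field $f$ on $M$ there is a complete locally Lipschitz vector field $g$, which is $C^k$ if $f$ is, such that \eqref{eq:main} holds with $(E,U)=(E_i,U_i)$ for every $i$.
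\end{Known}

Let $U\subset M$ be nonempty and open. We call a pair of smooth maps $(E,D)$ a \concept{universal autoencoder on $U$} if for every smooth $f$ on $M$ there is a complete locally Lipschitz $g$ on $\R^\ell$ satisfying \eqref{eq:main}.

We use the following standard facts about manifolds without boundary.
\begin{itemize}
\item[(F1)] In a connected smooth manifold of dimension at least two, finitely many disjoint smooth closed discs, of any dimensions, can be moved into any nonempty open set by a diffeomorphism. (Shrink them toward their centers and use isotopy extension \cite[Ch.~8]{Hirsch}.) In particular, they lie in the interior of one top-dimensional disc.
\item[(F2)] (Brown--Stallings \cite{MilnorDT}.) If every compact subset of a smooth manifold lies in an open set diffeomorphic to $\R^d$, then the manifold is diffeomorphic to $\R^d$.
\item[(F3)] Let $p$ be a local homeomorphism of manifolds. Two lifts through $p$ of a map with connected domain coincide if they agree at one point. If a path has a lift, then all paths sufficiently uniformly close to it have lifts uniformly close to that lift. If $p$ is injective on a compact set, it is injective on a neighborhood of that set.
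\item[(F4)] (Lipschitz flow-box theorem \cite[Thm~4 and its proof]{Calcaterra2008}.) If a smooth hypersurface $H$ is transverse to a locally Lipschitz vector field $v$, then $(y,t)\mapsto\Phi_v^t(y)$, $y\in H$, is a locally bi-Lipschitz local homeomorphism. It is a local $C^k$ diffeomorphism if $v$ is $C^k$.
\end{itemize}

Our first observation is that a decoder must have full rank along encoded trajectories. Let $\varpi$ be a smooth retraction of a tubular neighborhood of $M$ onto $M$.

\begin{Prop}\label{prop:sub}
Let $(E,D)$ be a universal autoencoder on $U$, and let $W\subset\R^\ell$ be the open set on which $p\coloneqq\varpi\circ D$ is defined and is a submersion to $M$. If $f,g$ are as in the definition, then $\Phi_g^t(E(U))\subset W$ for all $t$. In particular, $\ell\geq m$.
\end{Prop}

\begin{proof}
The map $\sigma=\Phi_g^t\circ E\circ\Phi_f^{-t}$ is a locally Lipschitz section of $p$ over the open set $\Phi_f^t(U)$. If $c$ is a smooth curve in this set, the difference quotients of $\sigma\circ c$ at $0$ are bounded. The derivative of $p$ at $\sigma(c(0))$ sends any of their limit points to $c'(0)$, so it is surjective.
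\end{proof}

\subsection{Limitations}

The first theorem is a converse to \cite[Thm~4]{KS2025}. It applies however small $U$ is.

\begin{Th}\label{th:cover}
Assume that $\ell=m$ and that $(E,D)$ is a universal autoencoder on some nonempty open $U\subset M$. Then $M$ is smoothly covered by $\R^m$. If $m\geq3$, then $D$ itself is a smooth covering map $\R^m\to M$.
\end{Th}

\begin{proof}
We may assume that $U$ is connected. Let $W'$ be the open set of points having a neighborhood that $D$ maps diffeomorphically onto an open subset of $M$. Each set $\Phi_g^t(E(U))$ is open by invariance of domain and is mapped into $M$, so it lies in $W'$ by Proposition~\ref{prop:sub}. Let $W_0$ be the component of $W'$ containing $E(U)$. Then:
\begin{itemize}
\item[($*$)] every trajectory of a smooth vector field starting at $x\in U$ lifts through $D$ to a curve in $W_0$ starting at $E(x)$.
\end{itemize}

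Suppose that $m\geq3$. We claim that every smooth embedded arc $c\colon[0,1]\to M$ lifts to $W_0$ from every point of $W_0$ over $c(0)$. If not, some maximal lift $\tilde c$ has domain $[0,b)$ with $0<b\leq1$. Choose a smooth path $\alpha\colon[0,b)\to W_0$ that starts in $E(U)$ and equals $\tilde c$ on $[b/2,b)$. Then $D\circ\alpha$ extends by $c$ to $[0,b]$. Since $m\geq3$, general position gives embedded arcs $c_1\colon[0,b]\to M$ that are arbitrarily close to this path and equal $c$ on $[3b/4,b]$. By (F3), for $c_1$ close enough, $c_1|_{[0,3b/4]}$ has a lift that starts in $E(U)$ and ends at $\tilde c(3b/4)$. An embedded arc is a trajectory segment of a smooth vector field, so by ($*$) this lift extends to $[0,b]$. By uniqueness it equals $\tilde c$ on $[3b/4,b)$. Hence $\tilde c$ extends to $b$, a contradiction.

Now let $B\subset M$ be a coordinate ball and let $y\in W_0$ lie over a point of $B$. Lifting from $y$ the straight segments issuing from $D(y)$ gives a section over $B$ through $y$, which is continuous by (F3). Such sections have open images, and any two are equal or have disjoint images. Thus $D|_{W_0}$ is a covering map onto the connected manifold $M$. If $W_0\neq\R^m$, there is a segment $z\colon[0,1]\to\R^m$ with $z([0,1))\subset W_0$ and $z(1)\notin W_0$. Since $M$ is closed in $\R^n$, the path $D\circ z$ lies in $M$. Its lift to $W_0$ from $z(0)$ equals $z$ on $[0,1)$, hence also at $1$. This contradiction shows that $W_0=\R^m$.

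If $m\leq2$, we need only exclude $\sph^2$ and $\R P^2$. Give such an $M$ a metric of curvature one and fix $x\in U$. Each nonconstant geodesic through $x$ is a periodic orbit of a smooth vector field. By ($*$) and (F3), $\exp_x$ therefore lifts to a continuous map $T_xM\to W_0$. The lift is constant on the circle of radius $\pi$, because $\exp_x$ is constant there and the fibers of $D|_{W_0}$ are discrete. So the covering $\sph^2\to M$ lifts to a local homeomorphism $\sph^2\to\R^2$. Its image is nonempty, open, and compact, which is impossible.
\end{proof}

One additional latent dimension is enough for spheres, but not in general. The idea of the next proof is that points on a one-dimensional fiber are locally ordered, so partial sections of the decoder can be patched by taking maxima.

\begin{Th}\label{th:hp}
Assume that $m\geq8$ and that $M$ is diffeomorphic to $\HP^2\times(\sph^1)^{m-8}$, where $\HP^2$ is the quaternionic projective plane. If $\ell\leq m+1$, there is no universal autoencoder on any nonempty open $U\subset M$.
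\end{Th}

\begin{proof}
Suppose that $(E,D)$ is one. After adding unused coordinates, $\ell=m+1$. Let $p\colon W\to M$ be as in Proposition~\ref{prop:sub}. Since $W$ and $M$ are orientable, $\ker dp$ is spanned by a nowhere zero complete smooth vector field, whose flow we call $\theta$. Since $TW\cong p^*TM\oplus\ker dp$ is trivial, the fourth Stiefel--Whitney class satisfies
\begin{equation}\label{eq:w4}
p^*w_4(M)=0.
\end{equation}
On the other hand, $w(\HP^2)=(1+u)^3$, where $u$ generates $H^4(\HP^2;\Z/2)$ \cite[Cor.~11.15]{MilnorStasheff}. So $w_4(M)$ is nonzero on the embedded $4$-sphere $Y=\HP^1\times\{\text{point}\}$.

\emph{Step 1: three partial sections.} Write $Y=\R^4\cup\{\infty\}$ and let $B_0$ be the open ball of radius $1/16$ about $0$. By (F1), after moving $Y$ by a diffeomorphism of $M$, we have $Y\setminus B_0\subset U$. For $i=1,2,3$, let $B_i\subset Y$ be the open ball of radius $1/4$ about the basis vector $e_i$, and let $T_i\subset Y$ be the open $1/8$-neighborhood of the segment $[0,e_i]$. Let $\Gamma$ be the triangle with vertices $e_i+e_4/4$. It misses every $B_i$ and $T_i$ and meets every $\partial B_i$.

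Choose a smooth vector field $f_i$ on $M$, tangent to $Y$, such that $f_i|_Y$ is supported in $T_i$ and equals $e_i$ within distance $1/16$ of $[0,e_i]$. Then $\Phi_{f_i}^1(B_0)\subset B_i$, so $\Phi_{f_i}^{-1}(Y\setminus B_i)\subset U$. Let $g_i$ be a corresponding latent field. Choose a continuous $\lambda_i\colon Y\to[0,1]$ equal to $1$ on the support of $f_i|_Y$ and to $0$ outside $T_i$, and define
\[
\sigma_i\colon Y\setminus B_i\to W,\qquad \sigma_i(x)\coloneqq\Phi_{g_i}^{\lambda_i(x)}\circ E\circ\Phi_{f_i}^{-1}(x).
\]
By \eqref{eq:main}, $p(\sigma_i(x))=\Phi_{f_i}^{\lambda_i(x)-1}(x)=x$. Also $\sigma_i=E$ outside $T_i$. Hence all three sections agree on $\Gamma$, and $\sigma_j=\sigma_k$ on $\partial B_i$ whenever $\{i,j,k\}=\{1,2,3\}$.

\emph{Step 2: the maximum of two sections.} For $i\neq j$, put
\[
C_{ij}\coloneqq Y\setminus(B_i\cup B_j)\cong\sph^3\times[0,1],\qquad \Lambda_{ij}\coloneqq\{x\in C_{ij}:\sigma_i(x)=\sigma_j(x)\}\supset\Gamma.
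\]
By compactness there is $\varepsilon>0$ such that $s\mapsto\theta^s(y)$ is injective on $[-\varepsilon,\varepsilon]$ for all $y$ in the images of the three sections. The local form of a submersion shows that, on an open neighborhood $G_{ij}$ of $\Lambda_{ij}$ in $C_{ij}$, there is a continuous function $a_{ij}\colon G_{ij}\to(-\varepsilon,\varepsilon)$ with
\[
\sigma_j(x)=\theta^{a_{ij}(x)}(\sigma_i(x)).
\]
This equation determines $a_{ij}$, and its zero set is $\Lambda_{ij}$.

Glue trivial real line bundles over $G_{ij}$ and $C_{ij}\setminus\Lambda_{ij}$ using the transition function $a_{ij}$. Since $C_{ij}$ is simply connected, the resulting bundle has a nowhere zero section. Such a section consists of nowhere zero continuous functions $u_{ij}$ on $G_{ij}$ and $b_{ij}$ on $C_{ij}\setminus\Lambda_{ij}$ satisfying $b_{ij}=u_{ij}a_{ij}$ on the overlap. Thus $b_{ij}$ extends continuously by zero to $\Lambda_{ij}$. As $\Gamma$ is connected, we may arrange that $u_{ij}>0$ on $\Gamma$. We make these choices for $i<j$ and set $a_{ji}=-a_{ij}$, $u_{ji}=u_{ij}$, $b_{ji}=-b_{ij}$. Then
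\[
\mu_{ij}(x)\coloneqq\begin{cases}\sigma_j(x),&b_{ij}(x)\geq0,\\ \sigma_i(x),&b_{ij}(x)\leq0\end{cases}
\]
is a continuous section of $p$ over $C_{ij}$, and $\mu_{ij}=\mu_{ji}$.

\emph{Step 3: gluing.} Let $\{i,j,k\}=\{1,2,3\}$ and restrict everything to $\partial B_i$. There $\sigma_j=\sigma_k$, so $b_{ij}$ and $b_{ik}$ have the same zero set, and $a_{ij}=a_{ik}$ near it. Hence $b_{ij}/b_{ik}$ extends, as $u_{ij}/u_{ik}$, to a nowhere zero continuous function on the connected set $\partial B_i$. This function is positive on $\Gamma\cap\partial B_i$, hence everywhere. It follows that $\mu_{ij}=\mu_{ik}$ on $\partial B_i$.

Glue disjoint copies of $C_{12},C_{23},C_{31}$ along their like-named boundary spheres. The result is a closed topological $4$-manifold $X$, and the $\mu_{ij}$ define a continuous map $\mu\colon X\to W$. The map $p\circ\mu\colon X\to Y$ is the inclusion on each piece. It covers $B_3$ exactly once, so its mod $2$ degree is one. Therefore $\mu^*p^*w_4(M)\neq0$, contradicting \eqref{eq:w4}.
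\end{proof}

\begin{Rem}
Since $f$ can be rescaled, both proofs need \eqref{eq:main} only for $t\in[0,1]$.
\end{Rem}

\subsection{Capabilities of universal autoencoders}

With two additional dimensions, the conclusion of \cite[Thm~4]{KS2025} holds on every closed manifold. The proof is in section~\ref{sec:universal}.

\begin{restatable}{Th}{ThmUniversal}\label{th:universal}
Assume that $\ell=m+2$, and let $U_1,U_2,\ldots$ be any disc exhaustion of $M$. There are a smooth submersion $D\colon\R^\ell\to M$ and smooth maps $E_i\colon\R^n\to\R^\ell$ with the following property. For every locally Lipschitz vector field $f$ on $M$ there is a complete locally Lipschitz vector field $g$ on $\R^\ell$ such that
\[
D\circ\Phi_g^t\circ E_i(x)=\Phi_f^t(x)
\]
for all $i\in\N$, $x\in U_i$, and $t\in\R$. If $f$ is $C^k$, so is $g$.
\end{restatable}

Let $\ell_*(M)$ be the least $\ell$ such that every member of every disc exhaustion of $M$ carries a universal autoencoder with latent space $\R^\ell$.

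\begin{Co}\label{co:three}
We always have $m\leq\ell_*(M)\leq m+2$, and $\ell_*(M)=m$ if and only if $M$ is smoothly covered by $\R^m$. The other two values occur:
\[
\ell_*(\sph^m)=m+1\quad(m\geq2),\qquad \ell_*\big(\HP^2\times(\sph^1)^{m-8}\big)=m+2\quad(m\geq8).
\]
\end{Co}

\begin{proof}
To see that $\ell_*(\sph^m)\leq m+1$, embed the sphere in $\R^{m+1}$ and extend the embedding, its inverse, and each pushed-forward vector field, the last with compact support. The rest is Proposition~\ref{prop:sub}, Theorems~\ref{th:cover}--\ref{th:universal}, and \cite[Thm~4]{KS2025}.
\end{proof}

These lower bounds are specific to continuous time. For diffeomorphisms, the intertwining identity of \cite[Thm~5]{KS2025} needs neither a covering space nor extra dimensions, provided the latent map is not required to be invertible.

\begin{Prop}\label{prop:discrete}
Assume that $\ell=m$, and let $U_1,U_2,\ldots$ be a disc exhaustion. There are smooth maps $D\colon\R^\ell\to\R^n$ and $E_i\colon\R^n\to\R^\ell$ such that, for every $C^k$ diffeomorphism $F$ of $M$, some $C^k$ map $G\colon\R^\ell\to\R^\ell$ satisfies $D\circ G^{\circ j}\circ E_i=F^{\circ j}$ on $U_i$ for all $i$ and all $j\geq0$.
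\end{Prop}

\begin{proof}
Let $B\subset\R^m$ be the open unit ball, and fix a countable base of $M$. For each finite union of basic sets that lies in the interior of a smooth closed $m$-disc, choose one such disc. This gives a sequence of embeddings $\chi_a\colon\cl B\to M$. Choose points $c(i,j,a)\in\R^m$ at mutual distances at least $5$, and a smooth $D$ with $D(c(i,j,a)+y)=\chi_a(y)$ for $y\in B$.

The compact set $K_{ij}=F^{\circ j}(\cl{U_i})$ lies in $F^{\circ j}(U_{i+1})$, which is $C^1$ diffeomorphic, hence diffeomorphic, to $\R^m$. So $K_{ij}\subset\chi_{a(i,j)}(B)$ for some $a(i,j)$, with $a(i,0)$ independent of $F$. Put $\sigma_{ij}=c(i,j,a(i,j))+\chi_{a(i,j)}^{-1}$, and let $E_i$ extend $\sigma_{i0}|_{K_{i0}}$. The compact sets $\sigma_{ij}(K_{ij})$ form a disjoint locally finite family, so some $C^k$ map $G$ equals $\sigma_{i,j+1}\circ F\circ D$ on each of them. By induction, $G^{\circ j}\circ E_i=\sigma_{ij}\circ F^{\circ j}$ on $U_i$. Now apply $D$.
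\end{proof}

\subsection{Capabilities of adapted autoencoders}

In applications the encoder and decoder are usually trained on one system, so it is natural to let them depend on $f$. Call a locally Lipschitz vector field $f$ on $M$ \concept{tame} if there is a closed measure zero set $Z$ of equilibria such that $M\setminus Z$ is connected and carries a locally Lipschitz line field containing $f$. We call $Z$ an \concept{exceptional set}. It need not contain all of the equilibria.

\begin{Prop}\label{prop:tame}
If $m\geq2$, each of the following conditions implies that $f$ is tame:
\begin{itemize}
\item the set of equilibria has measure zero and connected complement, as happens when it is countable, and hence for a $C^1$-open and dense set of vector fields;
\item $f$ is real-analytic, for some compatible analytic structure on $M$, and is not identically zero.
\end{itemize}
\end{Prop}

\begin{proof}
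In the first case take $Z=f^{-1}(0)$ and the line field $\R f$. In the second, let $N$ be the open set of points near which $f=hf_0$ for an analytic function $h$ and a nowhere zero analytic field $f_0$. The local line fields $\R f_0$ agree on overlaps because $\{f\neq0\}$ is dense, and $Z=M\setminus N$ consists of equilibria. Rings of analytic germs are factorial, so near any point $f=hf_0$, where the components of $f_0$ have no common factor. They remain coprime after complexification, so their common zeros have codimension at least two (see \cite{Narasimhan} for these facts). Thus $Z$ lies in countably many submanifolds of codimension at least two. It therefore has measure zero and does not separate $M$.
\end{proof}

The next two theorems are proved in section~\ref{sec:adapted}.

\begin{restatable}{Th}{ThmAdapted}\label{th:adapted}
Assume that $\ell=m$. Let $f$ be tame with exceptional set $Z$, and let $S\subset M\setminus Z$ be finite. There are
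\begin{itemize}
\item a disc exhaustion $U_1,U_2,\ldots$ with $S\subset U_1$,
\item a smooth local diffeomorphism $D\colon\R^\ell\to M$ and smooth maps $E_i\colon\R^n\to\R^\ell$ satisfying $D\circ E_i|_{U_i}=\id_{U_i}$, and
\item a complete locally Lipschitz vector field $g$ on $\R^\ell$ satisfying $D\circ\Phi_g^t=\Phi_f^t\circ D$ for all $t$.
\end{itemize}
In particular, \eqref{eq:main} holds with $(E,U)=(E_i,U_i)$ for every $i$. If $f$ is $C^k$, so is $g$. If $m\geq3$, $f$ is smooth, and $Z=f^{-1}(0)$, then $g$ can be taken constant.
\end{restatable}

Section~\ref{sec:example} shows that tameness cannot simply be omitted. It can be omitted if the good set is not required to be open, and then one latent field serves all systems. From now on, fix a smooth nondecreasing $\beta\colon\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\begin{Th}\label{th:all}
Assume that $\ell=m\geq2$, and let $g(y)=\beta(y_1)e_m$. Let $f$ be any locally Lipschitz vector field on $M$, and let $\mu$ be a finite Borel measure that is absolutely continuous with respect to volume on $M$. For any $\varepsilon,p>0$ there are a compact $K\subset M$ with $\mu(M\setminus K)<\varepsilon$ and locally Lipschitz maps $E,D$, which are $C^k$ if $f$ is, such that \eqref{eq:main} holds with $U=K$ and
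\[
\int_M\ \sup_{t\in\R}\|D\circ\Phi_g^t\circ E(x)-\Phi_f^t(x)\|^p\,d\mu(x)<\varepsilon.
\]
\end{Th}

\section{Proof of Theorem~\ref{th:universal}}\label{sec:universal}

For convenience, here is the statement again.

\ThmUniversal*

We write latent points as $(y,s,r)\in\R^m\times\R\times\R$. The coordinate $y$ is a position in a moving chart, $s$ is a clock, and the digits of $r$ prescribe how the chart moves. By (F2) there is a diffeomorphism $\chi$ from $\R^m$ onto $O\coloneqq\bigcup_iU_i$.

By an \concept{isotopy} we mean a smooth family $(\gamma^u)_{u\in[0,1]}$ of diffeomorphisms of $M$ with $\gamma^0=\id_M$. Isotopies form a subset of the separable metric space $C([0,1]\times M,M)$, so we can fix a sequence $\gamma_1,\gamma_2,\ldots$ that is uniformly dense among them.

For a binary sequence $\omega$, let $r(\omega)=\sum_{j\geq1}2\omega_j3^{-j}$ be the corresponding point of the Cantor set. For a finite binary word $w$, let $I_w\subset[0,1]$ be the smallest interval containing $r(\omega)$ for all $\omega$ beginning with $w$. Choose smooth $2$-periodic functions $\psi_w\colon\R\to[0,1]$, equal to $1$ on $I_w$, whose supports are disjoint for distinct words of the same length. If $w$ ends in $1$, let $a(w)$ be one more than the number of consecutive zeros directly preceding that last letter. For $j\geq1$, let $A_j(s,r)$ be the composition of the diffeomorphisms
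\[
\gamma_{a(w)}^{\,\beta(|s|-j)\psi_w(r)}
\]
over all words $w$ of length $j$ that end in $1$. At most one factor differs from the identity, and $A_j(s,r)=\id_M$ for $|s|\leq j$. Hence
\[
Q(s,r)\coloneqq\cdots\circ A_3(s,r)\circ A_2(s,r)\circ A_1(s,r)
\]
is a locally finite composition. It is a smooth family of diffeomorphisms, equal to $\id_M$ for $|s|\leq1$. Define the smooth submersion
\[
D(y,s,r)\coloneqq Q(s,r)^{-1}(\chi(y)),
\]
and let $E_i$ be a smooth extension to $\R^n$ of the map $x\mapsto(\chi^{-1}(x),0,2i)$ on $\cl{U_i}$. None of these choices involves a vector field.

\begin{Lem}\label{lem:track}
Let $f$ be locally Lipschitz, $i\in\N$, and $\delta>0$. There are a smooth $\rho\colon\R\to[2i,2i+1]$ with $\rho(0)=2i$ and an increasing diffeomorphism $\tau\colon\R\to\R$ with $\tau(0)=0$ such that
\[
\big\|Q(s,\rho(s))\big(\Phi_f^{\tau(s)}(x)\big)-x\big\|<\delta\qquad\text{for all $s\in\R$ and $x\in M$.}
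\]
\end{Lem}

\begin{proof}
We first build a continuous path of smooth diffeomorphisms $q_t$, $t\geq0$, starting from $q_0=\id_M$. Suppose that $q_j$ is defined for an integer $j\geq0$. The family $u\mapsto q_j\circ\Phi_f^{-u}\circ q_j^{-1}$ is a uniform limit of isotopies, as one sees by approximating $f$ uniformly by smooth fields. So it is within $2^{-j-2}\delta$ of some $\gamma_{a_j}$. Set $q_{j+u}\coloneqq\gamma_{a_j}^u\circ q_j$ for $u\in[0,1]$. Evaluating both families at the point $q_j(\Phi_f^{j+u}(x))$ gives
\[
\|q_{j+u}(\Phi_f^{j+u}(x))-q_j(\Phi_f^j(x))\|\leq2^{-j-2}\delta.
\]
Summing these estimates yields
\begin{equation}\label{eq:half}
\|q_t(\Phi_f^t(x))-x\|<\delta/2
\end{equation}
for all $t\geq0$ and $x\in M$.

Let $\omega^+$ consist of $a_0-1$ zeros and a one, then $a_1-1$ zeros and a one, and so on. Its ones are in the positions $N_j=a_0+\cdots+a_j$. Put $r^+=2i+r(\omega^+)$. For $s\geq0$ we have $A_{N_j}(s,r^+)=\gamma_{a_j}^{\beta(s-N_j)}$, and the other factors of $Q(s,r^+)$ are the identity. Since $N_{j+1}\geq N_j+1$, each of these isotopies is completed before the next begins. Thus
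\[
Q(s,r^+)=q_{\alpha(s)},\qquad\text{where}\quad\alpha(s)\coloneqq\sum_{j\geq0}\beta(s-N_j)\quad(s\geq0).
\]
The same construction for $-f$ defines $r^-$, defines $q_t$ for $t\leq0$ so that \eqref{eq:half} holds, and defines $\alpha(s)\leq0$ for $s\leq0$ so that $Q(s,r^-)=q_{\alpha(s)}$. The function $\alpha\colon\R\to\R$ is continuous, nondecreasing, onto, and zero on $[-1,1]$. Choose a smooth $\rho\colon\R\to[2i,2i+1]$ with $\rho(0)=2i$ and $\rho(s)=r^\pm$ for $\pm s\geq1$. Then $Q(s,\rho(s))=q_{\alpha(s)}$ for every $s$.

It remains to replace $\alpha$ by a diffeomorphism. Choose a strictly increasing sequence $(t_j)_{j\in\Z}$, unbounded in both directions and with $t_0=0$, such that $q_t$ and $q_{t'}$ are uniformly within $\delta/2$ whenever $t,t'\in[t_j,t_{j+1}]$. Choose $s_j$ with $\alpha(s_j)=t_j$ and $s_0=0$. This sequence is also strictly increasing and unbounded in both directions, so some increasing diffeomorphism $\tau$ has $\tau(s_j)=t_j$ for all $j$. For each $s$, the numbers $\alpha(s)$ and $\tau(s)$ lie in a common interval $[t_j,t_{j+1}]$. Together with \eqref{eq:half} at $t=\tau(s)$, this proves the lemma.
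\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Fix $f$ and $i$. Choose $\delta>0$ such that the closed $\delta$-neighborhood $K$ of $\cl{U_i}$ in $M$ lies in $O$. Take $\rho,\tau$ from Lemma~\ref{lem:track} and write $h_s=Q(s,\rho(s))$. For $x\in U_i$, the curve
\[
z_x(s)\coloneqq h_s\big(\Phi_f^{\tau(s)}(x)\big)
\]
satisfies $z_x(0)=x$, stays in $K$, and solves $z'=v_s(z)$, where
\[
v_s\coloneqq(\partial_sh_s)\circ h_s^{-1}+\tau'(s)\,(h_s)_*f.
\]
The field $v_s(z)$ is locally Lipschitz in $(s,z)$, and it is $C^k$ if $f$ is.

Choose a compactly supported smooth function $\eta$ on $\R^m$ equal to $1$ on $\chi^{-1}(K)$. Choose a smooth $\kappa\colon\R\to[0,1]$ equal to $1$ on $[2i,2i+1]$ and supported in $J_i=(2i-\frac12,2i+\frac32)$. Define
\[
g_i(y,s,r)\coloneqq\frac{\kappa(r)}{\tau'(s)}\Big(\eta(y)\,(\chi^*v_s)(y),\ 1,\ \rho'(s)\Big).
\]
Along any trajectory of $g_i$, the coordinates $y$ and $r$ stay bounded and $|\frac{d}{dt}\tau(s)|\leq1$. Hence $g_i$ is complete. The intervals $J_i$ are disjoint, so $g\coloneqq\sum_ig_i$ is complete and has the required regularity.

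For $x\in U_i$, differentiation shows that
\[
\Phi_g^t(E_i(x))=\big(\chi^{-1}(z_x(s)),\ s,\ \rho(s)\big),\qquad s=\tau^{-1}(t).
\]
The decoder sends this point to $h_s^{-1}(z_x(s))=\Phi_f^t(x)$.
\end{proof}

\section{Proofs of Theorems~\ref{th:adapted} and \ref{th:all}}\label{sec:adapted}

The main goal of this section is the following.

\ThmAdapted*

We fill almost all of the manifold with small flow boxes and join their transversals into one. Let $v$ be a complete, nowhere zero, locally Lipschitz vector field on a Riemannian $m$-manifold $X$ without boundary, where $m\geq2$, and let $X_0\subset X$ be nonempty and open. A \concept{box} is a pair $(\Sigma,\tau)$, consisting of a smoothly embedded closed $(m-1)$-disc $\Sigma$ transverse to $v$ and a continuous function $\tau\colon\Sigma\to(0,\infty)$, such that $(y,t)\mapsto\Phi_v^t(y)$ maps
\[
P(\Sigma,\tau)\coloneqq\{(y,t):y\in\Sigma,\ |t|\leq\tau(y)\}
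\]
injectively into $X_0$. The image of this set is the \concept{body} of the box. A box $(\Sigma',\tau')$ \concept{engulfs} $(\Sigma,\tau)$ if $\Sigma\subset\interior{\Sigma'}$ and $\tau<\tau'$ on $\Sigma$. Fix a finite measure $\nu$ on $X_0$ with smooth positive density.

\begin{Lem}\label{lem:pack}
For every open $V\subset X_0$ and $\varepsilon>0$, there are finitely many boxes whose bodies are disjoint subsets of $V$ and cover $V$ up to $\nu$-measure less than $\varepsilon$.
\end{Lem}

\begin{proof}
Take normal coordinates at $x\in V$ in which $v(x)=|v(x)|e_m$. The local homeomorphism $(y,t)\mapsto\Phi_v^{t/|v(x)|}(y,0)$ is tangent to the identity at the origin. So for small $r$, the horizontal disc of radius $r$ with $\tau=r/|v(x)|$ is a box whose body lies between the balls of radii $r/2$ and $2r$ about $x$. These compact sets form a Vitali cover of $V$ with bounded eccentricity. Apply Vitali's covering theorem in disjoint coordinate patches that cover $V$ up to measure zero.
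\end{proof}

\begin{Lem}\label{lem:merge}
Assume that $m\geq3$ and $X_0$ is connected. Any finite family of boxes with disjoint bodies is engulfed by a single box.
\end{Lem}

\begin{proof}
Let the boxes be $(\Sigma_j,\tau_j)$, $0\leq j\leq q$, with bodies $B_j$. By (F3) and (F4) they are engulfed by slightly larger boxes $(\Sigma_j^+,\tau_j^+)$ with disjoint bodies $B_j^+$. In flow coordinates one sees that $\interior{B_j^+}\setminus B_j$ is connected. Paths can therefore be rerouted around each $B_j$, and $X_0\setminus\bigcup_jB_j$ is connected. By general position there are disjoint smooth embedded arcs $c_j\colon[0,1]\to X_0$, $1\leq j\leq q$, such that $c_j$ joins $\partial\Sigma_{j-1}$ to $\partial\Sigma_j$, meets the bodies $B_0,\ldots,B_q$ only at its endpoints, and runs in $\Sigma_{j-1}^+$ near $0$ and in $\Sigma_j^+$ near $1$.

We can make each arc $c=c_j$ nowhere tangent to $v$. Its tangencies lie in the interior of a compact interval $J\subset(0,1)$. Use (F1) to place the arc in a coordinate chart. Take a smooth $\varphi$ compactly supported in $(0,1)$ and equal to $1$ on $J$, and consider the perturbations
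\[
s\mapsto c(s)+\varphi(s)(b_0+sb_1),\qquad(b_0,b_1)\in\R^{2m}.
\]
Small perturbations retain the properties above and have no tangency outside $J$. If a perturbation passes through $z$ at time $s\in J$ with velocity $\lambda v(z)$, then $b_1=\lambda v(z)-c'(s)$ and $b_0=z-c(s)-sb_1$. So the bad parameters lie in the image of a locally Lipschitz function of $(s,z,\lambda)\in\R^{m+2}$. This image has measure zero because $m+2<2m$.

Let $A$ be the compact connected union of the discs $\Sigma_j$ and the perturbed arcs. Near each point of $A$ there is a smooth function $h$ that vanishes on $A$ and satisfies $dh(v)>0$. Indeed, near a point of $\Sigma_j$ we can use a defining function of $\Sigma_j^+$. Near an interior point of an arc we can straighten the arc and use a linear function. Combine these functions by a partition of unity. The result $h$ vanishes on $A$, and $dh(v)>0$ on $A$ because the terms with derivatives of the cutoffs vanish there. Thus $H=\{h=0,\ dh(v)>0\}$ is a smooth hypersurface that is transverse to $v$ and contains $A$.

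The flow map $H\times\R\to X$ is a local homeomorphism by (F4). It is injective on the compact set $(A\times\{0\})\cup\bigcup_jP(\Sigma_j,\tau_j)$. By (F3) it maps an open neighborhood $G$ of this set injectively into $X_0$. Let $H_0$ be the component of $\{y:(y,0)\in G\}$ containing $A$. By (F1) there is a smooth closed $(m-1)$-disc $\Sigma\subset H_0$ whose interior contains every $\Sigma_j$. We need a positive continuous $\tau$ on $\Sigma$ with $\{y\}\times[-\tau(y),\tau(y)]\subset G$ for all $y$ and $\tau>\tau_j$ on each $\Sigma_j$. These conditions are convex in $\tau$, and near each point a constant satisfies them. A partition of unity provides $\tau$.
\end{proof}

\begin{Prop}[A flow box of full measure]\label{prop:box}
Assume that $m\geq3$ and $X_0$ is connected, and let $S\subset X_0$ be finite. There are a smooth immersion $\sigma\colon\R^{m-1}\to X_0$ transverse to $v$ and an open set $\Omega\subset\R^{m-1}\times\R$, meeting each vertical line in an interval containing $0$, such that $(y,t)\mapsto\Phi_v^t(\sigma(y))$ maps $\Omega$ injectively onto a full measure open subset of $X_0$ containing $S$.
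\end{Prop}

\begin{proof}
Applying Lemma~\ref{lem:merge} to small boxes about the points of $S$ gives a box $(\Sigma_1,\tau_1)$ whose body $B_1$ contains $S$. Given $(\Sigma_j,\tau_j)$ with body $B_j$, apply Lemma~\ref{lem:pack} to $X_0\setminus B_j$ with $\varepsilon=1/j$. Let $(\Sigma_{j+1},\tau_{j+1})$ engulf the resulting boxes together with $(\Sigma_j,\tau_j)$. Then $\bigcup_jB_j$ has full measure.

Give $\bigcup_j\Sigma_j$ the smooth structure in which each $\interior{\Sigma_j}$ is an open submanifold. By (F2) we may identify it with $\R^{m-1}$. Let $\sigma$ be its inclusion into $X_0$, and let
\[
\Omega\coloneqq\bigcup_j\{(y,t):y\in\interior{\Sigma_j},\ |t|<\tau_j(y)\}.
\]
This is an increasing union of open sets on which the flow map is injective. Its image is open by (F4) and equals $\bigcup_jB_j$.
\end{proof}

The last lemma lets us keep the encoder and decoder smooth when $f$ is only Lipschitz.

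\begin{Lem}\label{lem:smooth}
Let $w$ be a locally Lipschitz vector field on a smooth manifold $R$, transverse to a smooth hypersurface $\Sigma\cong\R^{m-1}$. If each maximal trajectory meets $\Sigma$ at exactly one time, then $R$ is diffeomorphic to $\R^m$.
\end{Lem}

\begin{proof}
Multiplying by a positive smooth function, we may assume that $w$ is complete. By (F4) its flow map $\Sigma\times\R\to R$ is a homeomorphism with a locally Lipschitz inverse $\psi\colon R\to\R^m$. Fix a Riemannian metric on $R$ and a continuous function $L>0$ such that $\psi$ is $L(x)$-Lipschitz near each $x$. Choose a smooth field $w'$ transverse to $\Sigma$ with $|w'-w|<1/(2L)$.

Let $c$ be a trajectory of $w'$. The distance from $c(s+h)$ to $\Phi_w^h(c(s))$ is at most $|h|/(2L(c(s)))+o(h)$, and $\psi(\Phi_w^h(c(s)))=\psi(c(s))+he_m$. So $s\mapsto\psi(c(s))-se_m$ has pointwise Lipschitz constant at most $1/2$ everywhere, and is therefore $1/2$-Lipschitz. It follows that $c$ exists for all time and meets $\Sigma$ exactly once. The flow of $w'$ thus gives a diffeomorphism $\Sigma\times\R\to R$.
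\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapted}]
If $m=1$, then $M$ is a circle, and we can use its universal covering as in \cite{KS2025}. Let $m\geq2$, and give the connected invariant open set $N=M\setminus Z$ a complete Riemannian metric. The complement $N_0$ of the cut locus of a point is open, has full measure, and is diffeomorphic to $\R^m$ \cite[Ch.~III, \S4]{Sakai}. Moving $N_0$ by (F1), we may assume that $S\subset N_0$.

It suffices to find a smooth local diffeomorphism $D\colon\R^m\to N$ such that
\begin{itemize}
\item[(a)] $g\coloneqq D^*f$ is complete, and
\item[(b)] $D$ has a smooth section over a full measure open set $O\supset S$ diffeomorphic to $\R^m$.
\end{itemize}
Indeed, $g$ is then as regular as $f$, and $D$ carries its trajectories to those of $f$. We take the $U_i$ to be large concentric balls in $O\cong\R^m$, and $E_i$ to be a smooth extension of the section restricted to $\cl{U_i}$.

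If $m=2$, then $N$ is neither $\sph^2$ nor $\R P^2$, since it carries a line field. So its universal covering is a map $D\colon\R^2\to N$, which satisfies (a) and (b) with $O=N_0$.

Let $m\geq3$. The unit vectors in the line field form a double covering $p\colon X\to N$. Give $X$ the smooth structure and metric pulled back from $N$. Its tautological unit vector field $v$ is locally Lipschitz and complete, and $p^*f=\lambda v$ for a continuous function $\lambda$. Since $N_0$ is simply connected, $p$ maps some open $X_0\subset X$ diffeomorphically onto $N_0$. Apply Proposition~\ref{prop:box} to $X_0$ and the lift of $S$, and set
\[
\Pi(y,t)\coloneqq p\big(\Phi_v^t(\sigma(y))\big),\qquad(y,t)\in\R^{m-1}\times\R.
\]
By (F4), $\Pi$ is a local homeomorphism. Let $R$ denote $\R^{m-1}\times\R$ with the smooth structure that makes $\Pi$ a local diffeomorphism. Vertical translation is the flow of a locally Lipschitz field on $R$, namely the lift of $v$, and $y\mapsto(y,0)$ smoothly embeds a hypersurface transverse to this field. By Lemma~\ref{lem:smooth}, both $R$ and its open subset $\Omega$ are diffeomorphic to $\R^m$. Let $D$ be $\Pi$ composed with a diffeomorphism $\R^m\to R$. Then (b) holds with $O=\Pi(\Omega)$.

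To prove (a), fix $(y,t_0)\in R$. The field $p^*f$ is complete because $N$ is invariant and $p$ is a covering. Its trajectory through $\Phi_v^{t_0}(\sigma(y))$ has the form
\[
x(t)=\Phi_v^{t_0+\vartheta(t)}(\sigma(y)),\qquad\vartheta(t)=\int_0^t\lambda(x(s))\,ds.
\]
So $t\mapsto(y,t_0+\vartheta(t))$ is a trajectory of $\Pi^*f$ defined for all time.

Finally, if $f$ is smooth and nowhere zero on $N$, run the same argument with $X=N$, $p=\id_N$, and $v=f|_N$. Then $\Pi$ is already a smooth local diffeomorphism, and the choice $D=\Pi$ gives $g=e_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Fix $\delta>0$ and a disc exhaustion. By Lemma~\ref{lem:pack} with $X=X_0=\{f\neq0\}$ and $v=f$, and by absolute continuity, there are finitely many boxes $(\Sigma_j,\tau_j)$ with disjoint bodies $B_j$, and an index $i$, such that
\[
K\coloneqq K_0\cup\bigcup_jB_j,\qquad K_0\coloneqq f^{-1}(0)\cap\cl{U_i},
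\]
satisfies $\mu(M\setminus K)<\delta$. (If $f\equiv0$, no boxes are needed.)

Parametrize slightly larger transverse open discs containing the $\Sigma_j$ by maps $\sigma_j\colon\Delta_j\to M$, where the $\Delta_j$ are disjoint open balls in $\{y_1>1\}\subset\R^{m-1}$. Define $D(y,t)=\Phi_f^t(\sigma_j(y))$ on $\Delta_j\times\R$. On an open ball $\Delta_0\subset\{y_1<0\}\subset\R^m$, let $D$ be a diffeomorphism onto $U_{i+1}$. Near the disjoint compact sets $B_j$ and $K_0$, let $E$ be the corresponding local inverse of $D$. By (F3) and (F4) it has the required regularity, and cutoff functions extend $E|_K$ to $\R^n$.

Multiply $D$, as a map into $\R^n$, by a smooth cutoff with values in $[0,1]$ that is supported in the domain just described and equals $1$ on $E(K_0)$ and on each $\sigma_j^{-1}(\Sigma_j)\times\R$. Extend it by zero. Since $g=e_m$ on $\Delta_j\times\R$ and $g=0$ on $\Delta_0$, \eqref{eq:main} holds on $K$. Moreover $\|D\|\leq C\coloneqq\max_{x\in M}\|x\|$, so the integral is at most $(2C)^p\delta$. Take $\delta$ small.
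\end{proof}

\section{An example}\label{sec:example}

Theorem~\ref{th:cover} shows that the autoencoder in Theorem~\ref{th:adapted} must in general depend on $f$. We now show that the discs must depend on $f$ too, that $S$ cannot contain arbitrary equilibria, and that tameness cannot be replaced by smoothness.

Let $M=\Cx P^2\times\sph^1$ and $\ell=m=5$. Call an open set $U\subset M$ \concept{encodable} for $f$ if there are continuous maps $E,D$ and a continuous flow $\Psi$ on $\R^5$ with $D\circ\Psi^t\circ E=\Phi_f^t$ on $U$ for all $t\in\R$.

\begin{Prop}\label{prop:example}
For each point of $M$ there is a real-analytic vector field for which no encodable open set contains that point. For each $\varepsilon>0$ there is a smooth vector field for which every encodable open set has volume less than $\varepsilon$.
\end{Prop}

\begin{proof}
The flow $[z_0:z_1:z_2]\mapsto[z_0+tz_1:z_1:z_2]$ on $\Cx P^2$ preserves the line $\{z_2=0\}=\Cx\cup\{\infty\}$. It acts there by $z\mapsto z+t$, where $z=z_0/z_1$. For $q\in\Cx P^2$, conjugate this flow by a unitary transformation taking $\infty$ to $q$, and let $\xi_q$ be the generator of the result.

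We claim that if $f$ restricts on $\Cx P^2\times\{\theta\}$ to a positive constant multiple of $\xi_q$, then no encodable $U$ contains $(q,\theta)$. Suppose otherwise, and rescale time so that the multiple is one. By invariance of domain, $E$ maps $U$ homeomorphically onto an open set. On $\Psi^t(E(U))$ we have $D=\Phi_f^t\circ(E|_U)^{-1}\circ\Psi^{-t}$. Hence $D$ is a local homeomorphism into $M$ on the open set $W=\bigcup_t\Psi^t(E(U))$.

Let $Y=\Cx\cup\{\infty\}$ be the invariant line through $\infty=(q,\theta)$ described above, and choose $r>0$ such that $U$ contains $\{|z|>r\}$. The formula
\[
\sigma(-2r+t+\mathrm{i}u)\coloneqq\Psi^t\big(E(-2r+\mathrm{i}u)\big),\qquad t,u\in\R,
\]
defines a continuous section of $D|_W$ over $\Cx$. It agrees with $E$ at $-2r$, hence by (F3) on the connected set $\{z\in\Cx:|z|>r\}$. So it extends by $E$ to a section over all of $Y$. By (F3) again, $D$ is injective near the compact set $\sigma(Y)$. A neighborhood of $Y$ in $M$ is therefore homeomorphic to an open subset of $\R^5$. But $w_2(M)$ is nonzero on $Y$, because $c_1(\Cx P^2)$ takes the value $3$ on a line, and Stiefel--Whitney classes of tangent bundles are preserved by homeomorphisms \cite{MilnorMicro}. This proves the claim. The first assertion follows by taking $f=(\xi_q,0)$.

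For the second, choose a Cantor set $C\subset\sph^1$ such that the complement of $\Cx P^2\times C$ has volume less than $\varepsilon$. Since $C$ is nowhere dense, there is a sequence $(q_j,\theta_j)$, with distinct $\theta_j\notin C$, whose set of accumulation points is exactly $\Cx P^2\times C$. Each $\theta_j$ is isolated from the others, so there are smooth functions $\varphi_j$ on $\sph^1$ with $\varphi_j(\theta_j)=1$ and $\varphi_j(\theta_i)=0$ for $i\neq j$. If $\varepsilon_j>0$ tends to zero fast enough, then
\[
f(x,\theta)\coloneqq\sum_j\varepsilon_j\varphi_j(\theta)\,(\xi_{q_j}(x),0)
\]
is smooth. By the claim, an encodable open set contains none of the points $(q_j,\theta_j)$. It is therefore disjoint from $\Cx P^2\times C$.
\end{proof}

\section{Conclusions and Discussion}

The latent dimension needed for exact all-time autoencoding depends on whether the autoencoder is chosen before or after the dynamics. If it is chosen before, the topology of a closed manifold costs at most two dimensions. It costs none exactly when there is a smooth Euclidean covering, and sometimes it costs both. If the autoencoder is chosen after the dynamics, the intrinsic dimension suffices on every closed manifold, and only the equilibria can prevent the good set from being a disc.

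Several questions remain. We have not characterized the manifolds with $\ell_*(M)=m+1$, nor found the least dimension in which $\ell_*(M)=m+2$ occurs. Our constructions also give no bounds on the derivatives of the decoder or of the latent field, and their latent trajectories are typically unbounded. They are existence results, and it would be useful to know how the answers change when such bounds are imposed.

\end{document}
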